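\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Posterior Error Bound\\
for the MMD with Negative Distance Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{HHABCS2024} which bounds
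the expected energy distance between two posteriors by a power of the energy distance
between the joint distributions. We mollify the joint distributions and integrate over
the width of the mollifier. This requires only Fubini's theorem and the inequalities of
Minkowski and Cauchy--Schwarz, and avoids reproducing kernel Hilbert spaces, optimal
transport and the Fourier transform. The argument works under weaker assumptions and
raises the exponent from $\frac{1}{4(d+n+1)}$ to $\frac{1}{d+n+2}$, where $d$ and $n$
are the dimensions of the unknown and of the observation. Further, we show that the
latter exponent is optimal.
\end{abstract}

%-------------------------------------
\section{Introduction}
%-------------------------------------

Conditional generative models are a common tool for Bayesian inverse problems. Given an
observation $y$ of a random variable $Y\in\R^n$, they should produce samples from the
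posterior $P_{X|Y=y}$ of an unknown $X\in\R^d$. Since the training data are pairs drawn
from $P_{X,Y}$, the output $\tilde X$ of the model is usually fitted by making the joint
distribution $P_{\tilde X,Y}$ close to $P_{X,Y}$. This raises the question of how much
accuracy is lost by conditioning.

In this paper, errors are measured by the maximum mean discrepancy (MMD) $\D_K$ of the
kernel $K(x,x')=-\|x-x'\|$, that is, by the energy distance \citep{SR2013}. For compactly
supported distributions whose posterior densities are $\frac12$-H\"older continuous in
$y$, \citet[Thm.~2]{HHABCS2024} proved
\begin{equation}\label{eq:source}
\E_{y\sim P_Y}\big[\D_K(P_{\tilde X|Y=y},P_{X|Y=y})\big]
\le C\,\D_K(P_{\tilde X,Y},P_{X,Y})^{\frac{1}{4(d+n+1)}} .
\end{equation}
They construct a test function from kernel mean embeddings, establish its H\"older
continuity in both variables, and pass by duality to the Wasserstein-$\frac12$ distance
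and then to the Wasserstein-$1$ distance. To return to the MMD, they invoke a comparison
theorem of \citet[Thm.~2]{HWAH2024}, which is in turn based on a sliced representation
of $\D_K$.

\textbf{Contributions.}
We replace this chain of comparisons by one mollification estimate.
\begin{itemize}
\item We prove \eqref{eq:source} from first principles. If the expected posterior error
is $A$, then the joint distributions keep an $L^2$ distance of order at least $A$ after
mollification at any width up to order $A^2$. The squared MMD is a weighted integral of
these squared distances over all widths, and the bound follows.
\item The same lines yield the exponent $\frac{1}{d+n+2}$, and they need no densities.
H\"older continuity of the posteriors with respect to $\D_K$ suffices.
\item We show that no larger exponent is possible, even under the original assumptions.
This answers the question on the dimension scaling raised by \citet[Sec.~5]{HHABCS2024}.
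\end{itemize}

\textbf{Related work.}
We are not aware of an earlier proof of \eqref{eq:source} other than the original one,
but both of our ingredients have precedents. Writing a radial kernel as a superposition
of rescaled bumps is a classical device, see \citet{FL1986} and \citet{HS2002}.
Lemma~\ref{lem:scales} below is the version for the negative distance kernel of the
wavelet-type representation of Riesz potentials used by \citet[Eq.~(1.7)]{HRS2025}, and
we claim no novelty for it. The idea that regular conditional distributions change little
under smoothing, after which one can pass to the total variation, appears in work on
adapted Wasserstein distances, see \citet{BLPW2024} and also \citet{H2024}. Here we carry
it out directly in the MMD norm, where it reduces to the triangle inequality, and combine
it with the decomposition into scales.

In the unconditional setting, \citet{GJPS2023} compare the energy distance with the total
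variation of smooth densities, and \citet{Z2026} uses $L^1$ and $L^2$ norms of mollified
measures to compare Wasserstein distances with their sliced variants. Both obtain sharp
exponents. As in the latter paper, our example for optimality is an oscillating
perturbation written as a derivative. For other relations between joint and conditional
errors, see \citet{CHSW2025} on Wasserstein distances, and \citet{HLZ2022} and
\citet{MHST2026} on MMD-based objectives.

\textbf{Outline of the paper.}
Section~\ref{sec:mmd} expresses the MMD through mollified measures.
Section~\ref{sec:bound} states the error bound and its optimality, and
Section~\ref{sec:conclusion} concludes. Complete proofs are given in
Appendices~\ref{app:mmd} and~\ref{app:bound}.

%-------------------------------------
\section{MMD and Mollified Measures}\label{sec:mmd}
%-------------------------------------

Let $\M_0(\R^m)$ be the space of compactly supported finite signed Borel measures $\eta$
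with $\eta(\R^m)=0$, and let $\|\eta\|_{\TV}\coloneqq|\eta|(\R^m)$. We identify an
integrable function with the measure having this density. By $B_R$ we denote the closed
Euclidean ball of radius $R$ around the origin. For $\eta\in\M_0(\R^m)$, set
\[
\|\eta\|_K^2\coloneqq-\frac12\int_{\R^m}\int_{\R^m}\|z-z'\|\dd\eta(z)\dd\eta(z').
\]
Then the MMD of two compactly supported probability measures is
$\D_K(\mu,\nu)\coloneqq\|\mu-\nu\|_K$, with the same normalization as in
\citet{HHABCS2024}. Fix a radial, Lipschitz continuous probability density $\phi$ on
$\R^m$ which vanishes outside $B_1$, and put $\phi_h\coloneqq h^{-m}\phi(\cdot/h)$. The
following identity is a consequence of scaling, see Appendix~\ref{app:mmd}.

\begin{lemma}[Decomposition into Scales]\label{lem:scales}
There is a constant $\kappa\in(0,\infty)$, depending only on $\phi$, such that
\[
\kappa\,\|\eta\|_K^2=\int_0^\infty h^m\,\|\phi_h*\eta\|_{L^2}^2\dd h
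\quad\text{for all }\eta\in\M_0(\R^m).
\]
\end{lemma}

Thus $\|\eta\|_K$ is the $L^2$ norm of a linear image of $\eta$. It vanishes only for
$\eta=0$, because $\phi_h*\eta\to\eta$ weakly as $h\to0$. In particular, $\|\cdot\|_K$
is a norm, and Minkowski's integral inequality gives
\begin{equation}\label{eq:minkowski}
\Big\|\int\eta_s\dd\lambda(s)\Big\|_K\le\int\|\eta_s\|_K\dd|\lambda|(s)
\end{equation}
for every finite signed measure $\lambda$ and every measurable family
$\eta_s\in\M_0(\R^m)$ with uniformly bounded supports and total variations. We apply this
to $\eta=\int(\delta_z-\delta_0)\dd\eta(z)$ and to
$\eta-\delta_u*\eta=\int(\delta_z-\delta_{z+u})\dd\eta(z)$. Since
$\|\delta_z-\delta_{z'}\|_K=\|z-z'\|^{\frac12}$, we obtain for all $u\in\R^m$ and all
$\eta\in\M_0(\R^m)$ supported in $B_R$ that
\begin{align}
\|\eta\|_K&\le R^{\frac12}\,\|\eta\|_{\TV},\label{eq:tv}\\
\|\eta-\delta_u*\eta\|_K&\le\|u\|^{\frac12}\,\|\eta\|_{\TV}.\label{eq:shift}
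\end{align}

%-------------------------------------
\section{Error Bounds for Posteriors}\label{sec:bound}
%-------------------------------------

In this section, $X,\tilde X\in\R^d$ and $Y\in\R^n$ are bounded random variables. We
abbreviate the joint error and the posterior errors by
\[
\sigma\coloneqq P_{\tilde X,Y}-P_{X,Y}\in\M_0(\R^{d+n}),\qquad
\sigma_y\coloneqq P_{\tilde X|Y=y}-P_{X|Y=y}\in\M_0(\R^d).
\]
Subsection~\ref{sec:upper} bounds the latter by the former, and
Subsection~\ref{sec:optimal} shows that the exponent in this bound is the right one.

\subsection{From Joint Distributions to Posteriors}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $(X,Y)$ and $(\tilde X,Y)$ take values in $B_R\subset\R^{d+n}$. Assume that there are
a constant $L\ge0$ and a Borel set $S\subset\R^n$ with $P_Y(S)=1$ such that
\begin{equation}\label{eq:hoelder}
\|\sigma_y-\sigma_{y'}\|_K\le L\,\|y-y'\|^{\frac12}\quad\text{for all }y,y'\in S.
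\end{equation}
Then, with a constant $C$ depending only on $d+n$, $R$ and $L$, we have
\begin{equation}\label{eq:main}
\E_{y\sim P_Y}\big[\D_K(P_{\tilde X|Y=y},P_{X|Y=y})\big]
\le C\,\D_K(P_{\tilde X,Y},P_{X,Y})^{\frac{1}{d+n+2}} .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. It rests on the observation that the
section $(\phi_h*\sigma)(\cdot,v)$ is a mixture of slightly shifted copies of those
$\sigma_y$ with $\|y-v\|\le h$. By \eqref{eq:hoelder} and \eqref{eq:shift}, these copies
agree up to $O(h^{\frac12})$, so that there is almost no cancellation in the mixture.
The original theorem is a special case.

\begin{corollary}[{\citealp[Thm.~2]{HHABCS2024}}]\label{cor:source}
Let $X,\tilde X$ and $Y$ take values in compact sets $S_d\subset\R^d$ and
$S_n\subset\R^n$, respectively. Suppose that $P_{X,Y}$ and $P_{\tilde X,Y}$ are
absolutely continuous and that, for all $y,y'\in S_n$, their conditional densities
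satisfy
\begin{equation}\label{eq:densities}
\max\big\{|p_{X|Y=y}-p_{X|Y=y'}|,\ |p_{\tilde X|Y=y}-p_{\tilde X|Y=y'}|\big\}
\le C_{S_n}\|y-y'\|^{\frac12}\quad\text{a.e.\ on }S_d.
\end{equation}
Then \eqref{eq:source} holds with a constant depending only on $S_d$, $S_n$ and
$C_{S_n}$.
\end{corollary}

\subsection{Optimality of the Exponent}\label{sec:optimal}

The proof of Corollary~\ref{cor:source} shows that its assumptions imply the stronger
estimate \eqref{eq:main}. By the next proposition, they do not imply such an estimate
with any exponent larger than $\frac1{d+n+2}$. It is proved in
Appendix~\ref{app:optimal} and is not needed for the results above.

\begin{proposition}\label{prop:optimal}
Let $d,n\ge1$, $S_d=[0,1]^d$, $S_n=[0,1]^n$ and $C_{S_n}>0$. There exist random variables
$X$, $Y$ and $\tilde X_k$, $k\in\N$, satisfying the assumptions of
Corollary~\ref{cor:source}, and constants $c_1,c_2>0$, such that for all large $k$,
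\[
\E_{y\sim P_Y}\big[\D_K(P_{\tilde X_k|Y=y},P_{X|Y=y})\big]\ge c_1k^{-\frac12}
\quad\text{and}\quad
\D_K(P_{\tilde X_k,Y},P_{X,Y})\le c_2k^{-\frac{d+n+2}{2}} .
\]
\end{proposition}

%-------------------------------------
\section{Conclusion}\label{sec:conclusion}
%-------------------------------------

We derived the posterior error bound of \citet{HHABCS2024} from a scaling identity and
the triangle inequality. Avoiding the detour through Wasserstein distances also removes
the loss in the exponent, whose optimal value is $\frac1{d+n+2}$. It would be interesting
to know under which assumptions $d+n$ can be replaced by an intrinsic dimension of the
data.

\textbf{Limitations.}
Like the original result, Theorem~\ref{thm:main} needs bounded supports, and its H\"older
condition involves the learned posteriors as well as the true ones. The bound is weak in
high dimensions, which is unavoidable by Proposition~\ref{prop:optimal}. We do not
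revisit the results of \citet{HHABCS2024} on pointwise convergence and on gradient flows.

\appendix

%-------------------------------------
\section{Supplement to Section~\ref{sec:mmd}}\label{app:mmd}
%-------------------------------------

\paragraph{Proof of Lemma~\ref{lem:scales}}
Let $F(t)\coloneqq\|\phi(\cdot-te_1)-\phi\|_{L^2}^2$, where $e_1$ is the first unit
vector. Since $\phi$ is Lipschitz continuous and supported in $B_1$, we have
$F(t)=O(\min\{1,t^2\})$ and $F(t)>0$ for $t\ge2$. Hence
$\kappa\coloneqq\int_0^\infty F(1/h)\dd h$ lies in $(0,\infty)$. As $\phi$ is radial,
rescaling first $w$ and then $h$ gives
\begin{equation}\label{eq:distance}
\int_0^\infty h^m\int_{\R^m}\big(\phi_h(w-z)-\phi_h(w-z')\big)^2\dd w\dd h
=\int_0^\infty F\Big(\frac{\|z-z'\|}{h}\Big)\dd h=\kappa\,\|z-z'\|.
\end{equation}
Further, expanding the square and using $\eta(\R^m)=0$, we see that
\[
-\frac12\iint\big(\phi_h(w-z)-\phi_h(w-z')\big)^2\dd\eta(z)\dd\eta(z')
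=(\phi_h*\eta)(w)^2 .
\]
The assertion follows by integrating \eqref{eq:distance} against
$-\frac12\,\eta\otimes\eta$. Fubini's theorem applies because the integrand in
\eqref{eq:distance} is nonnegative and $\|z-z'\|$ is $|\eta|\otimes|\eta|$-integrable.
\hfill$\Box$

%-------------------------------------
\section{Supplement to Section~\ref{sec:bound}}\label{app:bound}
%-------------------------------------

\subsection{Supplement to Subsection~\ref{sec:upper}}\label{app:upper}

\paragraph{Proof of Theorem~\ref{thm:main}}
Set $m\coloneqq d+n$ and $M\coloneqq\sqrt2\,(L+2)$, and let
$A\coloneqq\int_S\|\sigma_y\|_K\dd P_Y(y)$ be the left-hand side of \eqref{eq:main}.
We have $\|\sigma_y\|_{\TV}\le2$, and after removing a $P_Y$-null set from $S$, every
$\sigma_y$ with $y\in S$ is supported in $B_R\subset\R^d$. Fix $h\in(0,R]$ and put
$g\coloneqq\phi_h*\sigma$.

\smallskip
1. We compare the posterior errors with the sections of $g$. For $v\in\R^n$, consider the
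measure
\[
\dd\lambda_v(u,y)\coloneqq\phi_h(u,v-y)\dd u\dd P_Y(y)\quad\text{on }\R^d\times S,
\]
and denote its total mass by $p(v)$. It is concentrated on the set where $\|u\|\le h$ and
$\|y-v\|\le h$. Since $g(x,v)=\iint\phi_h(x-x',v-y)\dd\sigma_y(x')\dd P_Y(y)$, the
substitution $u=x-x'$ yields the identity of measures
\[
g(\cdot,v)=\int\delta_u*\sigma_y\dd\lambda_v(u,y)\in\M_0(\R^d).
\]
Let $y'\in S$ with $\|y'-v\|\le h$. By \eqref{eq:hoelder} and \eqref{eq:shift}, we have
for $\lambda_v$-a.e.\ $(u,y)$ that
\[
\|\sigma_{y'}-\delta_u*\sigma_y\|_K
\le\|\sigma_{y'}-\sigma_y\|_K+\|\sigma_y-\delta_u*\sigma_y\|_K
\le L(2h)^{\frac12}+2h^{\frac12}\le Mh^{\frac12}.
\]
If $p(v)>0$, then \eqref{eq:minkowski} with $\lambda=\lambda_v/p(v)$ gives
$\|\sigma_{y'}-g(\cdot,v)/p(v)\|_K\le Mh^{\frac12}$, and therefore
\begin{equation}\label{eq:section}
\|\sigma_{y'}\|_K\le Mh^{\frac12}+\frac{\|g(\cdot,v)\|_K}{p(v)} .
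\end{equation}

2. Next, we integrate \eqref{eq:section} against $\dd\lambda_v(u,y')\dd v$. Because
$\phi_h$ has integral one, this is a probability measure whose $y'$-marginal is $P_Y$.
Thus
\[
A\le Mh^{\frac12}+\int_{\R^n}\|g(\cdot,v)\|_K\dd v .
\]
The function $g$ vanishes outside $B_{2R}\subset\R^m$. So the last integral is at most
$(2R)^{\frac12}\|g\|_{L^1}$ by \eqref{eq:tv}, and the Cauchy--Schwarz inequality gives,
with $C_R\coloneqq(2R\vol(B_{2R}))^{\frac12}$,
\begin{equation}\label{eq:onescale}
A\le Mh^{\frac12}+C_R\,\|\phi_h*\sigma\|_{L^2}\quad\text{for all }h\in(0,R].
\end{equation}

3. Finally, let $h_0\coloneqq(A/(2M))^2$. By \eqref{eq:tv} we have $A\le2R^{\frac12}$, so
that $h_0\le R$. For $0<h\le h_0$, estimate \eqref{eq:onescale} implies
$\|\phi_h*\sigma\|_{L^2}\ge A/(2C_R)$. Now Lemma~\ref{lem:scales} yields
\begin{equation}\label{eq:final}
\kappa\,\|\sigma\|_K^2\ge\frac{A^2}{4C_R^2}\int_0^{h_0}h^m\dd h
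=\frac{A^{2m+4}}{4(m+1)\,C_R^2\,(2M)^{2m+2}} .
\end{equation}
Taking the $(2m+4)$-th root gives \eqref{eq:main}.\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor:source}}
Choose $R$ with $S_d\times S_n\subset B_R$. Integrating \eqref{eq:densities} over $S_d$
and applying \eqref{eq:tv}, we obtain \eqref{eq:hoelder} with
$L=2R^{\frac12}C_{S_n}\vol(S_d)$. Hence \eqref{eq:main} holds. Since
$\|\sigma\|_K\le2R^{\frac12}$ by \eqref{eq:tv}, we may lower the exponent from
$\frac1{d+n+2}$ to $\frac1{4(d+n+1)}$ at the cost of a factor depending only on $R$ and
$d+n$.\hfill$\Box$

\begin{remark}[An explicit constant]
Let $\omega$ be the volume of $B_1\subset\R^m$ and take
$\phi(z)=\frac{m+1}{\omega}\max\{1-\|z\|,0\}$. Then the function $F$ from
Appendix~\ref{app:mmd} satisfies $F(t)\le2(m+1)^2\omega^{-1}\min\{1,t^2\}$, so that
$\kappa\le4(m+1)^2/\omega$. As $C_R^2=\omega(2R)^{m+1}$, the volume $\omega$ cancels in
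\eqref{eq:final}. Using $16(m+1)^3\le3^{2m+4}$, we find that \eqref{eq:main} holds with
\[
C=3\,\big(4(L+2)R^{\frac12}\big)^{\frac{m+1}{m+2}} .
\]
For fixed $L$ and $R$, this constant is bounded uniformly in the dimensions.
\end{remark}

\subsection{Supplement to Subsection~\ref{sec:optimal}}\label{app:optimal}

\paragraph{Proof of Proposition~\ref{prop:optimal}}
Let $m\coloneqq d+n\ge2$. The symbol $\lesssim$ hides constants which are independent of
$k$ and $h$, and $\partial$ is the derivative with respect to the first coordinate $y_1$
of $y$.

\smallskip
1. Choose nonzero functions $\psi\in C_c^\infty((0,1)^d)$ and
$\chi\in C_c^\infty((0,1)^n)$ with $\int\psi\dd x=0$, and set
\[
a_k(y)\coloneqq\chi(y)\cos(ky_1),\qquad b_k\coloneqq k^{-m}\partial^ma_k .
\]
By the Leibniz rule, we have uniformly in $y$ that
\begin{equation}\label{eq:bk}
b_k(y)=\chi(y)\cos\big(ky_1+\tfrac{m\pi}{2}\big)+O(k^{-1}),\qquad
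\|\nabla b_k(y)\|\lesssim k .
\end{equation}
In particular,
$|b_k(y)-b_k(y')|\lesssim\min\{1,k\|y-y'\|\}\le k^{\frac12}\|y-y'\|^{\frac12}$.
Let $(X,Y)$ be uniformly distributed on $[0,1]^m$, and define $\tilde X_k$ by
\[
p_{\tilde X_k|Y=y}(x)\coloneqq1+\varepsilon k^{-\frac12}\psi(x)\,b_k(y),
\qquad x\in[0,1]^d .
\]
For a sufficiently small $\varepsilon>0$, independent of $k$, these are probability
densities satisfying \eqref{eq:densities}.

\smallskip
2. The expected posterior error equals
$\varepsilon k^{-\frac12}\|\psi\|_K\|b_k\|_{L^1}$, where $\|\psi\|_K>0$. From
\eqref{eq:bk}, the inequality $|\cos t|\ge\frac12(1+\cos2t)$ and the Riemann--Lebesgue
lemma, we get $\liminf_{k\to\infty}\|b_k\|_{L^1}\ge\frac12\|\chi\|_{L^1}>0$. This proves
the first estimate.

\smallskip
3. The joint error is
$\sigma=\varepsilon k^{-\frac12}\,\psi\otimes b_k
=\varepsilon k^{-m-\frac12}\,\partial^m(\psi\otimes a_k)$.
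We choose $\phi$ smooth and apply Young's convolution inequality to both expressions,
moving the derivatives onto $\phi_h$ in the second one. Since $\|\phi_h\|_{L^1}=1$ and
$\|\partial^m\phi_h\|_{L^1}\lesssim h^{-m}$, this gives
$\|\phi_h*\sigma\|_{L^2}\lesssim k^{-\frac12}\min\{1,(kh)^{-m}\}$. By
Lemma~\ref{lem:scales}, we conclude
\[
\|\sigma\|_K^2\lesssim k^{-1}\int_0^\infty h^m\min\{1,(kh)^{-2m}\}\dd h
=k^{-m-2}\int_0^\infty\min\{t^m,t^{-m}\}\dd t .
\]
The last integral is finite because $m\ge2$, which proves the second estimate.
\hfill$\Box$

\end{document}
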